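# The limits of reformulation for generalized McCormick relaxations of elementary fixed-point equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The parametric solution of a fixed-point equation can be relaxed by iterating generalized McCormick relaxations of its right-hand side. The outcome depends on how the equation is arranged and factored. This article determines when a good arrangement exists near a regular solution, for systems built from arithmetic, rational powers, exponentials, trigonometric functions and their inverses, all used where they are analytic. The system is assigned a matrix over the group ring of the free group on two generators. If this matrix has an absolutely summable inverse, then some arrangement attains a relaxation gap $O(w^2)$ on boxes of width $w$ in $O(\log(1/w))$ iterations. Otherwise no arrangement does so, even with additional unknowns: starting from a box with a margin of order $w$ around the solution, $\Omega(w^{-2})$ iterations are necessary. For $e^x-x+\sin x=p$ with $0.63<p<1.62$, every contractive arrangement leaves a first-order gap at all but countably many $p$, however many iterations are taken. Two additional univariate intrinsic functions remove the obstruction for every regular system in the class.

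**Keywords** Convex relaxations · Global optimization · Implicit functions · Convergence order

**Mathematics Subject Classification** 90C26 · 65G40 · 12H05

## 1 Introduction

When the states of a model are determined by nonlinear equations, a branch-and-bound algorithm can search over the parameters alone, provided that the states can be relaxed as functions of those parameters. Scott, Stuber and Barton [14] generalized McCormick's technique [10] for this purpose. They write the equations as $\mathbf x=\mathbf h(\mathbf p,\mathbf x)$ and repeatedly pass relaxations of $\mathbf x$ through a generalized relaxation of $\mathbf h$ [14, Sect. 6]. One would like the resulting gap to be of second order in the width of the box, as it is for smooth explicit expressions [3], since first-order bounds lead to clusters of unfathomed boxes [5].

It is not enough for $\mathbf h$ to be a contraction. Even a linear interval iteration is governed by the absolute values of its coefficients [1]. The closest earlier work is that of Stuber, Scott and Barton [15]. They obtain relaxations of the true solution from the iteration, show that directly relaxing a Newton-type map fails to refine the initial bounds, and develop a mean-value method in response. Other approaches use reverse propagation [16] or parametric convex programs [4]. These results leave open whether the simple iteration can always be rescued by a better $\mathbf h$. One may solve for different occurrences of the unknowns, precondition, apply identities, or introduce new unknowns. Limits of interval arithmetic that hold for all representations are known for certain neural networks [11], but we know of no such result for the rearrangements of an equation.

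This article settles the question locally, at regular solutions, for the library of analytic intrinsic functions in Definition 1. The main tool is a derivative that records the order in which exponential and trigonometric functions are applied (Sect. 3). By a transcendence theorem of Ax [2], it does not depend on the factorization. Section 4 shows that one matrix of such derivatives controls every elementary identity satisfied by the solution. Section 5 proves that a rapidly convergent reformulation exists exactly when this matrix is invertible in the $\ell^1$ algebra of the free group (Theorem 2). It also shows that adding $t\ln t$ and $t-\sin t$ to the library always makes such a reformulation available (Theorem 3). Section 6 gives a well-conditioned scalar equation on which every contractive reformulation stalls at all but countably many parameter values (Theorem 4). The lower bounds do not apply to the mean-value method of [15] or to the convex programs of [4].

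## 2 Preliminaries

A box is a product of compact intervals, and its width $w(\cdot)$ is its longest edge. Unit row vectors are denoted by $\mathbf e_i$.

### 2.1 Elementary factorizations

**Definition 1** (Elementary germ) The *library* consists of the affine maps, the powers $t^r$ with $r\in\mathbb Q\setminus\{0\}$, and $\exp,\ln,\sin,\cos,\tan,\arcsin,\arctan$. Each is used only where it is analytic, and nonintegral powers require $t>0$. A *factorization at* $\mathbf z^0\in\mathbb R^m$ is a finite list that begins with $v_i=z_i$, $i\le m$, and continues with factors
$$v_k=v_i+v_j,\qquad v_k=v_iv_j,\qquad\text{or}\qquad v_k=U(v_i),\qquad i,j<k,$$
where $U$ is a library function analytic at $v_i(\mathbf z^0)$. The germ at $\mathbf z^0$ of a factor is called *elementary*. Vector functions are treated componentwise.

**Assumption 1** Library functions are bounded by their exact ranges and relaxed by their convex and concave envelopes.

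Write $[F](Z)$ for the natural interval extension of a factorization $F$. The generalized relaxation [14, Definition 15] takes a box $B$ of bounds and a box $Z\subset B$ of relaxation values. It assigns to each factor the interval $V_k=[v_k^L,v_k^U]=[v_k](B)$ and an interval $R_k$, starting from the components of $Z$:

1. For a sum, take $R_i+R_j$.
2. For a product, the lower endpoint is the larger of the minima over $(s,t)\in R_i\times R_j$ of $st-(s-v_i^L)(t-v_j^L)$ and $st-(s-v_i^U)(t-v_j^U)$. The upper endpoint is the smaller of the maxima of $st-(s-v_i^U)(t-v_j^L)$ and $st-(s-v_i^L)(t-v_j^U)$.
3. For $U(v_i)$, form the envelopes of $U$ on $V_i$. The endpoints are the minimum of the convex envelope and the maximum of the concave envelope over $R_i$.

In each case, $R_k$ is obtained by clipping the endpoints to $V_k$. The interval for the output is denoted by $R_F(B,Z)$.

**Definition 2** (Amplification) The row vector $\alpha(F)\ge\mathbf 0$ is defined by $\alpha(z_i)=\mathbf e_i$ and
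$$\alpha(u+v)=\alpha(u)+\alpha(v),\quad \alpha(uv)=|v|\alpha(u)+|u|\alpha(v),\quad \alpha(U(u))=|U'(u)|\alpha(u),$$
with all coefficients evaluated at $\mathbf z^0$.

Estimates of the following kind are familiar from convergence-order analysis [3, 13].

**Lemma 1** *Let $F$ be a factorization at $\mathbf z^0$ and let $\epsilon>0$. There are a constant $K$ and a neighborhood of $\mathbf z^0$ in which all boxes $Z\subset B$ satisfy the following.*

(a) $[F](Z)\subset R_F(B,Z)$.

(b) $w(R_F(B,Z))\le\sum_i(\alpha_i(F)+\epsilon)\,w(Z_i)+Kw(B)^2$.

(c) *If $Z=\mathbf z^0+[-\mathbf r,\mathbf r]$, the endpoints of $[F](Z)$ are within $K\|\mathbf r\|_\infty^2$ of $F(\mathbf z^0)\pm\alpha(F)\mathbf r$.*

*Proof* Use induction over the factors. Each $V_k$ has width $O(w(B))$ and shrinks to $v_k(\mathbf z^0)$ with the neighborhood. Every function minimized or maximized in rules 1–3 bounds the operation from the correct side on $V_i$ or $V_i\times V_j$, with error $O(w(B)^2)$. Hence the unclipped interval contains the range of the operation on $R_i$ or $R_i\times R_j$, and exceeds that range by $O(w(B)^2)$. Since $[v_k](Z)\subset V_k$, clipping preserves (a). Clipping does not increase width, so the mean value theorem gives (b). Taylor's theorem, applied to the exact range of each operation, gives (c). □

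### 2.2 The group algebra

**Definition 3** ($G$, $\mathbb R[G]$, $\ell^1(G)$) Let $G$ be the free group on $a$ and $b$. The real Banach algebra $\ell^1(G)$ consists of the sums $\mu=\sum_g\mu(g)g$ with $\|\mu\|=\sum_g|\mu(g)|<\infty$. The finite sums form $\mathbb R[G]$. Write $\bar\mu=\sum_g\mu(g)$, and apply this notation to matrices entrywise.

Every unitary representation of $G$ extends to a continuous homomorphism on $\ell^1(G)$. For $\mu\in\mathbb R[G]$, the Laurent polynomial obtained by substituting commuting variables for $a,b$ is written $\mu(\theta_1,\theta_2)$.

**Lemma 2** *Let $J$ be a square matrix over $\mathbb R[G]$ with $\bar J$ nonsingular. If a row $\mathbf m$ over $\ell^1(G)$ satisfies $\mathbf mJ=\mathbf 0$, then $\mathbf m=\mathbf 0$. Consequently, a left inverse of $J$ over $\ell^1(G)$ is an inverse.*

*Proof* Unitary representations $\pi$ of dimension $d$ are parametrized by the connected analytic manifold $\mathrm U(d)^2$. The function $\det\pi(J)$ is real analytic and is nonzero at the trivial representation, so it is nonzero on a dense set. On that set $\pi(\mathbf m)=\mathbf 0$, and by continuity this holds for all $\pi$. Taking the regular representation of a finite quotient $G/G_0$ shows that each $m_i$ sums to zero on every coset of $G_0$.

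Free groups are residually finite. Thus, given a finite set $\Lambda\ni g$, we may choose $G_0$ with $gG_0\cap\Lambda=\{g\}$. Then $|m_i(g)|\le\sum_{g'\notin\Lambda}|m_i(g')|$, which can be made arbitrarily small. Finally, $MJ=I$ implies $(JM-I)J=0$, and hence $JM=I$. □

## 3 Free derivatives

Label each library function by an element $g_U\in G$:

| $U$ | affine, power | $\exp$ | $\ln$ | $\sin,\cos,\tan$ | $\arcsin,\arctan$ |
|---|---|---|---|---|---|
| $g_U$ | $1$ | $a$ | $a^{-1}$ | $b$ | $b^{-1}$ |

**Definition 4** (Free derivative) The row vector $\mathfrak dF$ is defined by $\mathfrak dz_i=\mathbf e_i$ and
$$\mathfrak d(u+v)=\mathfrak du+\mathfrak dv,\quad \mathfrak d(uv)=v\,\mathfrak du+u\,\mathfrak dv,\quad \mathfrak dU(u)=U'(u)\,g_U\,\mathfrak du. \tag{1}$$
Its entries are finite combinations of elements of $G$ with analytic coefficients.

The name is borrowed from Fox's calculus for words in a free group [6]. Induction shows that $\overline{\mathfrak dF}$ is the ordinary gradient, that $\mathfrak d(F\circ\Phi)=(\mathfrak dF\circ\Phi)\,\mathfrak d\Phi$, and that
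$$\|\mathfrak d_iF(\mathbf z^0)\|\le\alpha_i(F). \tag{2}$$

### 3.1 Independence of the factorization

**Theorem 1** (Ax [2, Theorem 3]; see also [8, Theorem 5.1]) *Consider a field of characteristic zero with a set of derivations whose common field of constants is $C$. Let $\xi_i$ and $\eta_i\ne0$, $i\le s$, satisfy $\partial\eta_i=\eta_i\partial\xi_i$ for each of these derivations. If the $\xi_i$ are $\mathbb Q$-linearly independent modulo $C$, then*
$$\operatorname{trdeg}_C C(\boldsymbol\xi,\boldsymbol\eta)\ge s+\operatorname{rank}(\partial\xi_i)_{\partial,i}.$$

Let $\mathcal O$ be the ring of real analytic germs at $\mathbf p^0\in\mathbb R^{n_p}$, and let $\mathbb K$ be its field of fractions. Call a tuple in $\mathcal O$ *independent* if no nontrivial rational combination of its entries is constant.

**Lemma 3** *If $\mathbf u\in\mathcal O^s$ and $\boldsymbol\vartheta\in\mathcal O^t$ are each independent, then*
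$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\mathbf p,\mathbf u,\boldsymbol\vartheta,e^{\mathbf u},\sin\boldsymbol\vartheta,\cos\boldsymbol\vartheta)\ge n_p+s+t. \tag{3}$$

*Proof* Work in $\mathbb K(\mathrm i)$ with the derivations $\partial/\partial p_j$. Separating real and imaginary parts shows that $(\mathbf u,\mathrm i\boldsymbol\vartheta)$ is $\mathbb Q$-linearly independent modulo $\mathbb C$. Let $r$ be the rank of its Jacobian. By Theorem 1, $L_0=\mathbb C(\mathbf u,\boldsymbol\vartheta,e^{\mathbf u},e^{\mathrm i\boldsymbol\vartheta})$ has transcendence degree at least $s+t+r$. There are $n_p-r$ linearly independent $\mathbb K$-combinations of the $\partial/\partial p_j$ that annihilate $L_0$. They remain independent on $L_0(\mathbf p)$, so this field has transcendence degree at least $n_p-r$ over $L_0$. □

**Definition 5** (Frame, twisted derivation) A *frame* consists of independent tuples $\mathbf u\in\mathcal O^s$ and $\boldsymbol\vartheta\in\mathcal O^t$, together with a field $L\subset\mathbb K$ that contains the field in (3) and has transcendence degree $n_p+s+t$. A *twisted derivation* on it is an $\mathbb R$-linear derivation $D$ from $L$ to a left $\mathbb K[G]$-module such that
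$$De^{\xi}=e^{\xi}\,a\,D\xi \tag{4}$$
for each entry $\xi$ of $\mathbf u$, and
$$D\sin\xi=(\cos\xi)\,b\,D\xi,\qquad D\cos\xi=-(\sin\xi)\,b\,D\xi \tag{5}$$
for each entry $\xi$ of $\boldsymbol\vartheta$.

The next proof follows the pattern of Risch's structure theorem [12] and Kirby's extension theorem for exponential derivations [8], with the operators $a$ and $b$ inserted.

**Lemma 4** *Let $D$ be a twisted derivation on a frame $L$, let $\mathbf z(\cdot)$ have entries in $L\cap\mathcal O$, and let $F$ be a factorization at $\mathbf z(\mathbf p^0)$. If $F(\mathbf z(\mathbf p))\equiv0$, then $\sum_i\mathfrak d_iF(\mathbf z(\cdot))\,Dz_i=0$.*

*Proof* We show that, for $v\in L\cap\mathcal O$ and a library function $U$ analytic at $v(\mathbf p^0)$, the frame and $D$ can be extended so that $DU(v)=U'(v)g_UDv$. Doing this for each factor in turn identifies the stated sum with $D(0)$.

In characteristic zero, a derivation extends uniquely to an algebraic extension, and it extends to a transcendental element with any prescribed value [9, Chap. VIII]. The first fact handles affine maps and powers.

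For $\exp$ and $\ln$, we have a pair $\xi,e^\xi\in\mathcal O$ with one member in $L$, and must obtain (4). Suppose first that $q\xi-\sum_in_iu_i$ is constant for some integers $n_i$ and $q\ge1$. Then $\xi\in L$, and $(e^\xi)^q$ is a constant multiple of $\prod_i(e^{u_i})^{n_i}$. The extension is algebraic, and logarithmic differentiation gives (4). Otherwise $(\mathbf u,\xi)$ is independent. By Lemma 3, the other member of the pair is then transcendental over $L$. Since $a$ is invertible, its derivative can be chosen to satisfy (4). Appending $\xi$ to $\mathbf u$ gives a frame.

For the remaining functions, one of $\xi,\sin\xi,\tan\xi$ lies in $L$, and it suffices to obtain (5) on $L(\xi,\sin\xi,\cos\xi)$. After complexification, (5) reads $De^{\mathrm i\xi}=\mathrm ie^{\mathrm i\xi}bD\xi$. If $(\boldsymbol\vartheta,\xi)$ is not independent, the extension is algebraic, and logarithmic differentiation gives this identity as before.

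If $(\boldsymbol\vartheta,\xi)$ is independent, Lemma 3 shows that the transcendence degree rises by one. Either $\xi\in L$ and $\sin\xi$ is transcendental, or $\sin\xi$ and $\cos\xi$ are algebraic and $\xi$ is transcendental. Because $\cos\xi\not\equiv0$, the derivative of the transcendental element can be chosen to satisfy the first equation in (5). The second follows from $\sin^2\xi+\cos^2\xi=1$. Append $\xi$ to $\boldsymbol\vartheta$. □

**Proposition 1** *The free derivative of an elementary germ is the same for all of its factorizations.*

*Proof* Call the variables $\mathbf p$. Take the frame $L=\mathbb R(\mathbf p)$ with empty tuples, and set $Dp_i=\mathbf e_i\in\mathbb K[G]^{1\times n_p}$. Apply Lemma 4 to the difference of two factorizations. □

### 3.2 Factorizations of nearly minimal amplification

**Proposition 2** *For every elementary germ $F$ at $\mathbf z^0$ and every $\epsilon>0$, some factorization satisfies $\alpha_i(F)\le\|\mathfrak d_iF(\mathbf z^0)\|+\epsilon$ for all $i$.*

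*Proof* Let $\mathfrak m$ be the space of elementary germs that vanish at $\mathbf z^0$. For $u\in\mathfrak m$, let $\nu(u)$ be the infimum of $\sum_i\alpha_i(u)$ over all factorizations. This is a seminorm, and $\nu(uv)=0$ for $u,v\in\mathfrak m$. Let $\mathcal V$ be the normed space $\mathfrak m/\{\nu=0\}$.

The maps $E_a(u)=e^u-1$ and $E_b(u)=\sin u$ are bijections of $\mathfrak m$, with inverses $\ln(1+u)$ and $\arcsin u$. They define an action $g\mapsto E_g$ of $G$. None of these four maps increases $\nu$, so all of them preserve it. Moreover,
$$E_a(u+v)-E_a(u)-E_a(v)=E_a(u)E_a(v),$$
$$E_b(u+v)-E_b(u)-E_b(v)=(\cos v-1)\sin u+(\cos u-1)\sin v,$$
and both right-hand sides have seminorm zero. Hence $E_a$ and $E_b$ induce additive bijective isometries of $\mathcal V$. A continuous additive map is real linear, so $\mathcal V$ is a left $\mathbb R[G]$-module.

Let $\langle v\rangle$ be the class of $v-v(\mathbf z^0)$. We claim that $\langle\cdot\rangle$ obeys the rules (1), evaluated at $\mathbf z^0$. The sum, product and affine rules are immediate, and they imply the rules for quotients and rational powers. With $u^0=u(\mathbf z^0)$ and $\tilde u=u-u^0$,
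$$e^u-e^{u^0}=e^{u^0}E_a(\tilde u),\qquad \sin u-\sin u^0=(\cos u^0)E_b(\tilde u)-2(\sin u^0)\sin^2(\tilde u/2).$$
These give the rules for $\exp$ and $\sin$, and hence for $\cos$ and $\tan$. For an inverse function $U$, apply the rule already proved to $u=U^{-1}(U(u))$ and solve for $\langle U(u)\rangle$.

It follows that $\langle F\rangle=\sum_i\mu_i\langle z_i\rangle$, where $\mu_i=\mathfrak d_iF(\mathbf z^0)$. That is,
$$F=F(\mathbf z^0)+\sum_{i,g}\mu_i(g)\,E_g(z_i-z_i^0)+F_1,\qquad \nu(F_1)=0.$$
The evident factorization of $E_g(z_i-z_i^0)$ has amplification $\mathbf e_i$. It remains to factor $F_1$ with total amplification at most $\epsilon$. □

## 4 Free Jacobians of systems of equations

### 4.1 Reduced systems

**Definition 6** (Regular and reduced systems) An elementary system $\mathbf f(\mathbf p,\mathbf x)=\mathbf 0$ of $n$ equations in $n$ unknowns is *regular* at a solution $(\mathbf p^0,\mathbf x^0)$ if $\partial\mathbf f/\partial\mathbf x$ is nonsingular there. Denote its analytic solution germ by $\mathbf x(\cdot)$. A regular system is *reduced* if there are an index set $S$ and an integer $q\ge1$ such that

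1. $(x_i(\cdot))_{i\in S}$ is independent, and
2. each $f_j$ is a polynomial in $\mathbf p$, $\mathbf x$ and the functions $e^{\pm x_i/q}$, $\sin(x_i/q)$, $\cos(x_i/q)$, $i\in S$.

The *free Jacobian* of a reduced system is $J=\mathfrak d_{\mathbf x}\mathbf f(\mathbf p^0,\mathbf x^0)$.

Thus $J=J_0+J_aa+J_bb$, where the three real matrices are the polynomial, exponential and trigonometric contributions to the ordinary Jacobian $\bar J$.

**Lemma 5** *Let $\mathbf g(\mathbf p,\mathbf y)=\mathbf 0$ be regular. There is a reduced system whose solution $\mathbf z(\cdot)$ consists of $\mathbf y(\cdot)$ followed by elementary functions of $(\mathbf p,\mathbf y(\mathbf p))$. If $\mathbf y(\cdot)$ begins with the solution of a reduced system $\mathbf f=\mathbf 0$, then the new system can be chosen to begin with $\mathbf f$.*

*Proof* Introduce an unknown for a copy of each $p_i$ and for each non-input factor of $\mathbf g$. Write its defining equation as a polynomial in the parameters, the unknowns, and the exponentials, sines and cosines of the unknowns. For a power or a tangent, clear roots and denominators. When $z_k$ is $\ln z_i$, $\arcsin z_i$ or $\arctan z_i$, use
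$$e^{z_k}=z_i,\qquad \sin z_k=z_i,\qquad\text{or}\qquad \sin z_k=z_i\cos z_k.$$
Each equation has a nonzero derivative in the unknown that it defines. Setting the outputs of $\mathbf g$ to zero therefore gives a regular system in $\mathbf z$.

Let $S$ and $q$ belong to $\mathbf f$, or take $S=\emptyset$ and $q=1$ if no $\mathbf f$ is given. Extend $S$ to a maximal set $\hat S$ that indexes independent components of $\mathbf z(\cdot)$. For some multiple $\hat q$ of $q$, integers $n_{ki}$ and constants $\beta_k$, the solution satisfies
$$z_k=\beta_k+\sum_{i\in\hat S}n_{ki}z_i/\hat q\qquad\text{for all }k. \tag{6}$$
Substitute (6) in the arguments of $\exp$, $\sin$ and $\cos$, expand by the addition formulas, and append the equations (6).

All equations now have the form required by Definition 6. Their Jacobian in $\mathbf z$ has full column rank, because a kernel vector is tangent to the affine space (6), on which the old and new equations agree. The equations $\mathbf f$ also have the required form, and their gradients are independent. Complete them to a square system with nonsingular Jacobian. □

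Any reduced system with the first property in Lemma 5 is called a *reduced form* of $\mathbf g$.

### 4.2 Functions that vanish on the solution

An elementary function that vanishes on the solution need not be a combination of the $f_j$ with elementary coefficients. Nevertheless, its free derivative is a combination of theirs.

**Proposition 3** *Let $\mathbf f$ be reduced, with free Jacobian $J$. If $F$ is elementary at $(\mathbf p^0,\mathbf x^0)$ and $F(\mathbf p,\mathbf x(\mathbf p))\equiv0$, then $\mathfrak d_{\mathbf x}F(\mathbf p^0,\mathbf x^0)=\mathbf mJ$ for some row $\mathbf m$ over $\mathbb R[G]$.*

*Proof* Put $s=|S|$. Let $L\subset\mathbb K$ be generated over $\mathbb R$ by the $n_p+n+3s$ germs
$$\mathbf p,\quad \mathbf x(\cdot),\quad \eta_i=e^{x_i/q},\quad\sigma_i=\sin(x_i/q),\quad\tau_i=\cos(x_i/q),\qquad i\in S.$$
They satisfy $n+s$ Laurent polynomial equations, namely those given by $\mathbf f$ and $\sigma_i^2+\tau_i^2=1$.

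The gradients of these equations are linearly independent over $L$. Indeed, apply a vanishing combination of them to the tangent vectors of the map $\mathbf x\mapsto(\mathbf p,\mathbf x,\boldsymbol\eta,\boldsymbol\sigma,\boldsymbol\tau)$. The last $s$ gradients contribute nothing, so regularity forces the first $n$ coefficients to vanish. The others then vanish because $(\sigma_i,\tau_i)\ne(0,0)$.

The space of Kähler differentials of $L/\mathbb R$ is a quotient of the space defined by these generators and linearized equations, which has dimension $n_p+2s$. Its own dimension is $\operatorname{trdeg}_{\mathbb R}L$, which is at least $n_p+2s$ by Lemma 3 with $\mathbf u=\boldsymbol\vartheta=(x_i/q)_{i\in S}$. The two spaces therefore coincide. Thus $L$ is a frame, and any values on the generators that satisfy the linearized equations define a derivation.

Let $J(\mathbf p)=\mathfrak d_{\mathbf x}\mathbf f(\mathbf p,\mathbf x(\mathbf p))$. In the module $\mathbb K[G]^{1\times n}/\mathbb K[G]^{1\times n}J(\cdot)$, set $D\mathbf p=\mathbf 0$ and $Dx_i=\mathbf e_i$, and define $D\eta_i,D\sigma_i,D\tau_i$ by (4) and (5). The linearization of $f_j$ gives row $j$ of $J(\cdot)$, which is zero in this module. The other linearized equations hold identically. Hence $D$ is a twisted derivation, and Lemma 4 gives
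$$\mathfrak d_{\mathbf x}F(\mathbf p,\mathbf x(\mathbf p))=\mathbf m(\mathbf p)J(\mathbf p)$$
for a row $\mathbf m(\cdot)$ with finite support and coefficients in $\mathbb K$.

On the finite-dimensional space of real rows with that support, multiplication by $J(\mathbf p^0)$ is injective by Lemma 2. Hence $\mathbf m(\mathbf p)$ stays bounded as $\mathbf p\to\mathbf p^0$ through the dense set where its denominators are nonzero. Any limit point is the required row. □

## 5 Relaxations of parametric solutions

Throughout this section, $\mathbf x(\cdot)$ is the solution germ at $\mathbf p^0$ of a regular elementary system with $n$ unknowns.

### 5.1 Reformulations

**Definition 7** (Reformulation) A *reformulation* is a factorization $\mathbf h(\mathbf p,\mathbf y)$ at $(\mathbf p^0,\mathbf y^0)$, with $N\ge n$ unknowns, such that $\mathbf y-\mathbf h(\mathbf p,\mathbf y)=\mathbf 0$ is regular and its solution $\mathbf y(\cdot)$ begins with $\mathbf x(\cdot)$. A box $P\times Y$ near $(\mathbf p^0,\mathbf y^0)$ is *admissible* if $\mathbf y(P)\subset Y$.

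No relation between $\mathbf h$ and the original equations is assumed beyond their common solution, and the extra unknowns may be new implicit functions. On an admissible box, the iteration of [14, Eq. (9)], started from the interval bounds, is
$$Z^0(\mathbf p)=Y,\qquad Z^{k+1}(\mathbf p)=R_{\mathbf h}\big(P\times Y,\ \{\mathbf p\}\times(Z^k(\mathbf p)\cap Y)\big). \tag{7}$$
Write $Z^k=[\mathbf c^k,\mathbf C^k]$. By induction on [14, Theorem 8], $\mathbf c^k$ and $\mathbf C^k$ are convex and concave relaxations of $\mathbf y(\cdot)$ on $P$.

**Definition 8** ($A$, $H$, $T$, $\rho(\mathbf h)$) Let $A=\alpha_{\mathbf y}(\mathbf h)$ and $H=\mathfrak d_{\mathbf y}\mathbf h(\mathbf p^0,\mathbf y^0)$. Draw an arc $i\to j$ when $A_{ij}>0$. Let $T$ consist of $1,\dots,n$ and all indices reachable from them. Let $\rho(\mathbf h)$ be the spectral radius of the principal submatrix $A_T$.

**Lemma 6** *Suppose that $\mathbf x(\cdot)$ solves a reduced system with free Jacobian $J$, and let $\mathbf h$ be a reformulation. There are matrices over $\mathbb R[G]$, with $\bar J'$ nonsingular, such that*
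$$(I-H_T)\,\Pi=\begin{pmatrix}M_1&M_2\end{pmatrix}\begin{pmatrix}J&0\\ *&J'\end{pmatrix}, \tag{8}$$
*where $\Pi$ has the rows $\mathbf e_i$, $i\in T$, in increasing order.*

*Proof* Apply Lemma 5 to $\mathbf y-\mathbf h$, keeping the given reduced system as the first equations. The resulting free Jacobian has the block form in (8). Apply Proposition 3 to $y_i-h_i$ for each $i\in T$. By (2), row $i$ of $H$ vanishes outside $T$. □

**Proposition 4** *Let $J$ be the free Jacobian of any reduced form of the system defining $\mathbf x(\cdot)$. If $J$ is invertible over $\ell^1(G)$, there are reformulations with $N=n$ and arbitrarily small $\|A\|_\infty$. Otherwise, every reformulation has $\rho(\mathbf h)\ge1$.*

*Proof* Let the reduced form be $\hat{\mathbf f}(\mathbf p,\mathbf z)=\mathbf 0$. Its solution is $\Phi(\mathbf p,\mathbf x(\mathbf p))$, where $\Phi=(\mathbf x,\Phi')$ is elementary.

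Suppose that $J$ is invertible. The map $\mathbf F=\hat{\mathbf f}(\mathbf p,\Phi(\mathbf p,\mathbf x))$ vanishes on the solution, and at the base point $\mathfrak d_{\mathbf x}\mathbf F=J\,\mathfrak d_{\mathbf x}\Phi$. The first $n$ rows of $J^{-1}$ form a left inverse of this matrix. Truncating them gives a matrix $M$ over $\mathbb R[G]$ for which $I-M\,\mathfrak d_{\mathbf x}\mathbf F$ is as small as desired. Define
$$h_i(\mathbf p,\mathbf x)=x_i-\sum_{j,g}M_{ij}(g)\,E_g\big(F_j(\mathbf p,\mathbf x)\big).$$
Then $\mathbf x(\cdot)$ is a fixed point, and $H=I-M\,\mathfrak d_{\mathbf x}\mathbf F$. Proposition 2 supplies a factorization with small $A$. It is a reformulation once $\|A\|_\infty<1$, because $|\partial\mathbf h/\partial\mathbf x|\le A$ entrywise.

Conversely, suppose that $\rho(\mathbf h)<1$. Append the equations $\mathbf z'=\Phi'(\mathbf p,\mathbf x)$ and reorder the unknowns to obtain a reformulation of $\mathbf z(\cdot)$. The new unknowns depend only on $(\mathbf p,\mathbf x)$ and occur on no right-hand side, so $\rho$ is unchanged. We may therefore assume that the original system is reduced and use (8).

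By (2), $\|(H_T^k)_{ij}\|\le(A_T^k)_{ij}$, so the Neumann series for $(I-H_T)^{-1}$ converges over $\ell^1(G)$. Let $W$ consist of its first $n$ rows. Multiplying (8) by $W$ gives $(I\ \ 0)$ on the left. The second block says that $WM_2J'=0$, so $WM_2=0$ by Lemma 2. The first block then says that $WM_1J=I$. By Lemma 2 again, $J$ is invertible. □

In particular, invertibility does not depend on the choice of reduced form.

### 5.2 Convergence of the relaxations

If $\rho(\mathbf h)>0$, the Perron–Frobenius theorem [7, Chap. 8] gives a nonnegative eigenvector of $A_T$ for this eigenvalue. Extending it by zeros yields $\mathbf r\ge\mathbf 0$ with
$$\|\mathbf r\|_\infty=1,\qquad A\mathbf r\ge\rho(\mathbf h)\mathbf r,\qquad r_i>0\ \text{ for some }i\le n. \tag{9}$$
The last property holds because positivity propagates backward along the arcs in $T$.

**Lemma 7** *Suppose that $\mathbf r\ge\mathbf 0$, $\|\mathbf r\|_\infty=1$ and $A\mathbf r\ge\lambda\mathbf r$ with $\lambda\ge1$. Put $Q(t)=\mathbf y^0+t[-\mathbf r,\mathbf r]$. There is a constant $K$ such that, on every sufficiently small admissible box with $\mathbf p^0\in P$ and $Q(\delta)\subset Y$,*
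$$Z^k(\mathbf p^0)\supset Q\Big(\frac{\delta}{1+Kk\delta}\Big)\qquad\text{for all }k.$$
*If $\lambda>1$, one may take $K=0$.*

*Proof* By Lemma 1(c), there is $K_0$ such that $[\mathbf h](\{\mathbf p^0\}\times Q(t))\supset Q(\lambda t-K_0t^2)$ for small $t$. For components with $r_i=0$, this requires only that $\mathbf y^0$ be a fixed point. By Lemma 1(a) and inclusion monotonicity, $Z^k(\mathbf p^0)\supset Q(t)$ with $t\le\delta$ implies $Z^{k+1}(\mathbf p^0)\supset Q(\lambda t-K_0t^2)$.

If $\lambda>1$, then $\lambda\delta-K_0\delta^2\ge\delta$ for small $\delta$. In general, $t-K_0t^2\ge t/(1+2K_0t)$ when $K_0t\le1/2$, and induction gives the result with $K=2K_0$. □

**Theorem 2** *Let $\mathbf x(\cdot)$ solve a regular elementary system, and let $J$ be the free Jacobian of any reduced form.*

(a) *Suppose that $J$ is invertible over $\ell^1(G)$. For every $\gamma\in(0,1)$, there are a reformulation with $N=n$, a constant $K$ and a neighborhood of $(\mathbf p^0,\mathbf x^0)$ in which every admissible box, of width $w=w(P\times Y)$, satisfies*
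$$\|\mathbf C^k(\mathbf p)-\mathbf c^k(\mathbf p)\|_\infty\le\gamma^kw+Kw^2\qquad\text{for all }\mathbf p\in P,\ k\ge0.$$

(b) *Suppose that $J$ is not invertible over $\ell^1(G)$. For every reformulation, there are $i\le n$ and $\kappa,K>0$ such that every sufficiently small admissible box with $\mathbf p^0\in P$ and $\mathbf y^0+[-\delta,\delta]^N\subset Y$ satisfies*
$$C_i^k(\mathbf p^0)-c_i^k(\mathbf p^0)\ge\frac{\kappa\delta}{1+Kk\delta}\qquad\text{for all }k\ge0.$$

*Proof* For (a), use Proposition 4 to obtain $\|A\|_\infty<\gamma/2$. Lemma 1(b) with $\epsilon=\gamma/(2n)$ gives $w(Z^{k+1})\le\gamma w(Z^k)+K_0w^2$. Summing the geometric series proves the claim. For (b), Proposition 4 gives $\rho(\mathbf h)\ge1$. Apply Lemma 7 to the vector in (9). □

When $\delta$ is comparable to $w$, a gap of order $w^2$ thus takes $O(\log(1/w))$ iterations in case (a). In case (b) it takes $\Omega(w^{-2})$ iterations, if it is reached at all. The criterion is often easy to check.

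**Corollary 1** *Let $J=J_0+J_aa+J_bb$ be the free Jacobian of a reduced system.*

1. *If $J_a=J_b=0$, then case (a) holds.*
2. *If $J_b=0$, then case (a) holds if and only if $\det(J_0+\theta J_a)\ne0$ for all complex $\theta$ with $|\theta|=1$.*
3. *If $J$ is $1\times1$, then case (a) holds if and only if one of $|J_0|,|J_a|,|J_b|$ exceeds the sum of the other two.*

*Proof* Statement 1 follows from regularity. Invertibility requires $\det J(\theta_1,\theta_2)\ne0$ whenever $|\theta_1|=|\theta_2|=1$. This gives necessity in 2, and also in 3, since otherwise the three numbers are the sides of a possibly degenerate triangle. For sufficiency in 2, the Laurent series of $(J_0+\theta J_a)^{-1}$ on the unit circle has real, absolutely summable coefficients. For sufficiency in 3, factor out the dominant term and use a Neumann series. □

The next condition forces the iteration to stall.

**Proposition 5** *Let $\mathbf x(\cdot)$ solve a reduced system. Suppose that $\det J(\boldsymbol\theta)=0$, where $|\theta_1|=|\theta_2|=1$ and $\theta_1^k\theta_2^l\ne1$ for all integers $(k,l)\ne(0,0)$. Then every reformulation has $\rho(\mathbf h)>1$.*

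*Proof* Pass to commuting variables in (8). Let $\Delta=\det(I-H_T)$, and multiply (8) by the first $n$ rows $W$ of the adjugate of $I-H_T$. The Laurent polynomial $\det J'$ is nonzero, so $WM_2=0$ and $\Delta I=WM_1J$. Hence $\Delta(\boldsymbol\theta)=0$. Consequently, for some strongly connected component $\mathcal C\subset T$, there is $\mathbf v\ne\mathbf 0$ with $H_{\mathcal C}(\boldsymbol\theta)\mathbf v=\mathbf v$. Then
$$|v_i|=\Big|\sum_{j\in\mathcal C,\,g}H_{ij}(g)\,g(\boldsymbol\theta)\,v_j\Big|\le\sum_{j\in\mathcal C}\|H_{ij}\|\,|v_j|\le(A_{\mathcal C}|\mathbf v|)_i. \tag{10}$$

Suppose that $\rho(\mathbf h)\le1$. We argue as in Wielandt's comparison theorem [7, Sect. 8.4]. Multiplying (10) by a positive left Perron vector of $A_{\mathcal C}$ forces equality throughout. By irreducibility, every $v_i$ is nonzero, and so $\|H_{ij}\|=A_{ij}$ on $\mathcal C$. With $\omega_i=v_i/|v_i|$, equality also gives
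$$\operatorname{sign}(H_{ij}(g))\,g(\boldsymbol\theta)=\omega_i/\omega_j\qquad\text{whenever }H_{ij}(g)\ne0.$$

Scale $\mathbf v$ so that one $\omega_i$ equals $1$. All of them then lie in the group generated by $-1,\theta_1,\theta_2$. By hypothesis, this group has a homomorphism $\chi$ to $\{\pm1\}$ with $\chi(-1)=-1$ and $\chi(\theta_1)=\chi(\theta_2)=1$. Therefore $\operatorname{sign}H_{ij}(g)=\chi(\omega_i)\chi(\omega_j)$, and the real vector with entries $\chi(\omega_i)|v_i|$ is fixed by $\bar H_{\mathcal C}$. But $I-\bar H_{\mathcal C}$ is a diagonal block in a block triangular form of the nonsingular matrix $I-\partial\mathbf h/\partial\mathbf y$. This is a contradiction. □

### 5.3 Redundant equations

One may also use several identities at once and intersect their results. When the auxiliary quantities are elementary functions of $(\mathbf p,\mathbf x)$, a single vector obstructs all such identities.

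**Proposition 6** *Assume case (b) of Theorem 2. Let $\mathbf y(\mathbf p)=\Psi(\mathbf p,\mathbf x(\mathbf p))$, where $\Psi$ is elementary and begins with $\mathbf x$. There is $\mathbf r\ge\mathbf 0$, with $(r_1,\dots,r_n)\ne\mathbf 0$, such that $\alpha_{\mathbf y}(F)\mathbf r\ge r_i$ for every $i$ and every factorization $F$ satisfying $F(\mathbf p,\mathbf y(\mathbf p))\equiv y_i(\mathbf p)$.*

*Proof* Let $\mathbf z$ be the unknowns of the reduced form. Take the quotient of the space of rows over $\ell^1(G)$ by the closure of $\{\mathbf mJ\}$. Let $\zeta_i$ be the class of $\mathfrak d_{\mathbf z}\Psi_i$ at the base point, and let $r_i$ be its quotient norm. Proposition 3, applied to $F(\mathbf p,\Psi)-\Psi_i$, gives $\zeta_i=\sum_j(\mathfrak d_{y_j}F)\zeta_j$. The inequality follows from (2).

Suppose that $\zeta_1=\dots=\zeta_n=0$. The remaining components of $\mathbf z(\cdot)$ are elementary in $(\mathbf p,\mathbf x)$, so by Proposition 3 every unit row has class zero. Then $MJ$ can be made arbitrarily close to $I$, and $J$ has a left inverse. By Lemma 2, this contradicts case (b). □

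Normalize $\mathbf r$ and fix finitely many such identities. The proof of Lemma 7 shows that $Q(\delta/(1+Kk\delta))$ survives $k$ updates by their relaxations, in any order and with intersections. Forward and reverse sweeps through a factorization, as in [16], use identities of this kind wherever the inverted operations are analytic.

### 5.4 Additional intrinsic functions

**Theorem 3** *If $t\ln t$ and $t-\sin t$ are added to the library, subject to Assumption 1, then the conclusion of Theorem 2(a) holds for every regular elementary system.*

*Proof* The class of elementary germs is unchanged, and Lemma 1 still holds. Repeat the proof of Proposition 2 with $\nu$ defined by the larger library, and let $u\in\mathfrak m$. Since $t-\sin t$ is stationary at $0$, we have $\langle u\rangle-b\langle u\rangle=0$. Since $t\ln t$ is stationary at $1/e$, evaluating it at $e^{u-1}$ gives
$$0=\langle(u-1)e^u\rangle=\langle u\rangle-a\langle u\rangle.$$
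Thus $G$ acts trivially on $\mathcal V$. Every elementary $F$ therefore has factorizations with all $\alpha_i(F)$ arbitrarily close to $|\partial F/\partial z_i(\mathbf z^0)|$.

Apply this to $\mathbf h=\mathbf x-[\partial\mathbf f/\partial\mathbf x(\mathbf p^0,\mathbf x^0)]^{-1}\mathbf f$, whose Jacobian in $\mathbf x$ vanishes at the base point. Then $\|A\|_\infty$ can be made arbitrarily small, and the proof of Theorem 2(a) applies. □

## 6 Example problems

### 6.1 An equation on which every contraction stalls

Consider
$$e^x-x+\sin x=p,\qquad 0.63<p<1.62. \tag{11}$$
On $[-\tfrac12,\tfrac12]$ we have $0.606<e^x<1.649$ and $0.877<\cos x\le1$. The left side of (11) has derivative greater than $0.48$ there, and it increases from less than $0.63$ to more than $1.62$. Hence (11) has a regular solution $x(p)$ in this interval. The map $h=p+2x-e^x-\sin x$ satisfies $|\partial h/\partial x|<0.65$, so ordinary successive substitution converges locally.

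The equation is reduced, with
$$J=-1+e^xa+(\cos x)\,b.$$
The numbers $1,e^x,\cos x$ are the sides of a nondegenerate triangle. By Corollary 1, case (b) holds at every $p$. For contractions in the $1$-norm, which is the norm used in [14, Sect. 6], more is true, even when $Y$ is the exact interval hull of the solution.

**Theorem 4** *Let $\mathbf h$ be a reformulation of (11) at $p^*$, with any number of unknowns and with $\|\partial\mathbf h/\partial\mathbf y\|_1<1$. For all but countably many $p^0$ in a neighborhood of $p^*$, there is $\kappa>0$ such that every sufficiently small admissible box with $P$ centered at $p^0$ satisfies*
$$c_1^k(p^0)\le x(p^0)-\kappa\,w(P),\qquad C_1^k(p^0)\ge x(p^0)+\kappa\,w(P)\qquad\text{for all }k.$$
*If, in addition, $N=1$ and $Y$ is centered at $x(p^0)$, then $Z^k(p^0)\supset Y$ for all $k$.*

*Proof* Let $\varphi_1,\varphi_2$ be the angles of the triangle adjacent to its side of length $1$, so that $J(e^{\mathrm i\varphi_1},e^{-\mathrm i\varphi_2})=0$. They are analytic in $x$, with
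$$\cos\varphi_1=\frac{1+e^{2x}-\cos^2x}{2e^x},\qquad \cos\varphi_2=\frac{1+\cos^2x-e^{2x}}{2\cos x}.$$
Expanding at $x=0$ gives
$$\varphi_1=\frac\pi3-\frac2{\sqrt3}\Big(\frac x2+\frac{5x^2}6\Big)+O(x^3),\qquad \varphi_2=\frac\pi3+\frac2{\sqrt3}\Big(x+\frac{11x^2}{12}\Big)+O(x^3).$$
No nontrivial integer combination of these functions is constant. Hence the hypothesis of Proposition 5 holds outside a countable set of parameters. Also exclude the countably many $p^0$ at which a nonconstant component of $\mathbf y(\cdot)$ has derivative zero.

Replace the constant components of $\mathbf y(\cdot)$ by their values in $\mathbf h$, and delete their equations. A principal submatrix of $\partial\mathbf h/\partial\mathbf y$ still has norm less than $1$, so the result is a reformulation at $p^0$. Its amplification matrix is the corresponding principal submatrix of $A$. Proposition 5 and (9) now give a vector $\mathbf r$, supported on nonconstant components, with $r_1>0$ and $A\mathbf r\ge\lambda\mathbf r$ for some $\lambda>1$.

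Those components have nonzero derivative at $p^0$. Hence, for some $\kappa_0>0$ and all small centered $P$, every box containing $\mathbf y(P)$ contains $Q(\kappa_0w(P))$. Apply Lemma 7 with $K=0$. If $N=1$ and $Y$ is centered at $x(p^0)$, apply it with $Q(\delta)=Y$. □

The convex and concave envelopes of $x(\cdot)$, in contrast, differ by $O(w(P)^2)$.

### 6.2 Two further equations

For $x+e^x=p$, the free Jacobian is $1+e^xa$. By Corollary 1, case (b) occurs exactly at $p=1$. The arrangement $x=p-e^x$ has amplification less than $1$ for $p<1$, and $x=\ln(p-x)$ has amplification less than $1$ for $p>1$. No reformulation in the library of Definition 1 has $\rho(\mathbf h)<1$ at $p=1$.

The criterion cannot be stated with commuting generators. Consider
$$x+e^{\sin x}-\sin(e^x-1)-1=p$$
at $x=p=0$. Introducing the unknowns $\sin x$ and $e^x-1$ gives a reduced form, because these two germs and $x$ are independent. Its free Jacobian is
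$$J=\begin{pmatrix}1&a&-b\\-b&1&0\\-a&0&1\end{pmatrix},$$
with Schur complement $1+ab-ba$. Hence $\det J(\theta_1,\theta_2)\equiv1$. Now represent $a$ by $\operatorname{diag}(1,-1)$ and $b$ by the plane rotation through $\pi/6$. The Schur complement becomes the singular matrix $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, so case (b) holds.

## 7 Conclusion

Near a regular solution of an elementary system, reformulation can give the generalized McCormick iteration a second-order gap at a geometric rate exactly when the free Jacobian of a reduced form is invertible over $\ell^1(G)$ (Theorem 2). The condition always holds for polynomial systems, but it fails on an interval of parameters for a simple transcendental equation. For that equation, at all but countably many parameter values, no contractive reformulation attains second order, even with extra unknowns, exact interval bounds and unlimited iteration (Theorem 4). The obstruction depends on the library, and two further univariate intrinsic functions remove it (Theorem 3).

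The results are local, and no bound is given on the length of the factorizations constructed. Nonsmooth intrinsic functions are not covered. In the borderline case $\rho(\mathbf h)=1$, the lower bound shows that convergence is slow, but it does not determine the gap in the limit $k\to\infty$.

## References

1. Alefeld, G., Herzberger, J.: Introduction to Interval Computations. Academic Press, New York (1983)
2. Ax, J.: On Schanuel's conjectures. Ann. Math. **93**, 252–268 (1971)
3. Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Glob. Optim. **52**, 1–28 (2012)
4. Cao, H., Khan, K.A.: General convex relaxations of implicit functions and inverse functions. J. Glob. Optim. **86**, 545–572 (2023)
5. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. **5**, 253–265 (1994)
6. Fox, R.H.: Free differential calculus. I. Ann. Math. **57**, 547–560 (1953)
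7. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press, Cambridge (2013)
8. Kirby, J.: Exponential algebraicity in exponential fields. Bull. Lond. Math. Soc. **42**, 879–890 (2010). arXiv:0810.4285
9. Lang, S.: Algebra, 3rd edn. Springer, New York (2002)
10. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. **10**, 147–175 (1976)
11. Mirman, M., Baader, M., Vechev, M.: The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235 (2021)
12. Risch, R.H.: Algebraic properties of the elementary functions of analysis. Am. J. Math. **101**, 743–759 (1979)
13. Schaber, S.D., Scott, J.K., Barton, P.I.: Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs. J. Glob. Optim. **73**, 113–151 (2019)
14. Scott, J.K., Stuber, M.D., Barton, P.I.: Generalized McCormick relaxations. J. Glob. Optim. **51**, 569–606 (2011)
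15. Stuber, M.D., Scott, J.K., Barton, P.I.: Convex and concave relaxations of implicit functions. Optim. Methods Softw. **30**, 424–460 (2015)
16. Wechsung, A., Scott, J.K., Watson, H.A.J., Barton, P.I.: Reverse propagation of McCormick relaxations. J. Glob. Optim. **63**, 1–36 (2015)
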